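# Multi-Label Learning in Few Passes: A Sharp Threshold for Weak Topics

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how many passes through a corpus are needed to learn a topic model of words and labels in limited memory. Our model has $n$ words and labels of nearly equal frequency with independent random topic profiles, a fixed number of topics, and a fixed document length. Let $\tau$ be the number of documents divided by the Kesten–Stigum sample size $N_*$, and let $g(\tau)$ be the largest solution of $g=\tau(1-e^{-g})$. Suppose the topics are weak ($n^4\le N_*\le n^{O(1)}$), $1+\Omega(1)\le\tau=O(\log n)$, and the memory is $s$ bits with $n\log^3n\le s\le n^{2-\Omega(1)}$. We prove that nontrivial learning in $p$ passes has a sharp threshold at
$$p\,g(\tau)=\ln(n^2/s).$$
The lower bound is unconditional and allows unlimited computation. A polynomial-time moment iteration attains it. In particular, three passes with near-linear memory need $(\tfrac13+o(1))N_*\ln n$ documents. A weaker form of the lower bound covers sparse corpora, where it still identifies the Kesten–Stigum threshold with its exact constant.

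## 1 Introduction

When a corpus has very many words and labels, neither the documents nor a table of all word–label pairs fits in memory. Dasgupta [1] fits a latent topic model to such data by the method of moments [2], using three passes, and gives a sufficient sample size. The first of these passes stores the word co-occurrence matrix, which becomes dense as the corpus grows. This leaves a basic question. If memory is really limited, how many documents do three passes need, and what is each further pass worth?

Earlier work gives partial answers. In block models, the Kesten–Stigum threshold is conjectured to be the limit of efficient learning [3]. There are low-degree lower bounds for this and the related spiked matrix model [4, 5]. Simchowitz, El Alaoui and Recht [6] show that finding a spike takes order $\log n$ matrix–vector products, but a pass can do much more than one such product. For unrestricted algorithms with limited memory, trade-offs are known for correlations, planted structures and other high-dimensional problems [7–10]. The closest is that of Dudeja and Hsu [8], who bound the product of samples, passes and memory for tensor PCA. To our knowledge, none of these results determines the leading constant of a multi-pass trade-off.

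We determine that constant for weak topics, in the model and parameter range given in the abstract. Memory supplies an initial fraction of about $s/n^2$ of the information in the parameters. Each pass multiplies this fraction by about $e^{g(\tau)}$ under our algorithm, and no algorithm has a larger exponential rate. The ratio $g(\tau)/\tau$ is the survival probability of a Poisson($\tau$) branching process, so it vanishes exactly when $\tau\le1$.

## 2 Latent Variable Model

### 2.1 Generative Model

There are $D$ words and $L$ labels, together called *tokens*, and $n=D+L$. Each token $u$ has a type $\sigma_u\in[q]$, drawn independently from a distribution $\rho$ of full support. There are $K$ topics with weights $\pi_h$ and profiles $x_h(b)$ satisfying
$$\sum_b\rho(b)x_h(b)=0,\qquad \sum_h\pi_hx_h(b)=0.$$
Topic $h$ gives token $u$ probability $(1+\sqrt\epsilon\,x_h(\sigma_u))/c_h$, where $c_h$ normalizes and $\epsilon\to0$.

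A document picks a topic with probability proportional to $\pi_hc_h^m$; this probability is $\pi_h(1+o(1))$. It then draws $m\ge2$ tokens independently from that topic. The number of labels varies between documents, and repeated tokens are counted. Thus a document $e\in[n]^m$ has probability proportional to
$$w_e=\sum_h\pi_h\prod_{i=1}^m\big(1+\sqrt\epsilon\,x_h(\sigma_{e_i})\big)=1+\epsilon\sum_{i<i'}\kappa(\sigma_{e_i},\sigma_{e_{i'}})+O(\epsilon^{3/2}),\tag{1}$$
where $\kappa(b,b')=\sum_h\pi_hx_h(b)x_h(b')$. We assume $\kappa\ne0$. The corpus consists of $N$ documents, independent given $\sigma$. The quantities $m,q,K,\rho,\pi,x$ are fixed as $n\to\infty$, and constants may depend on them.

The results of Section 4 use only the last expression in (1), with $\kappa$ nonzero, symmetric and centered under $\rho$. They therefore also cover streams of independent edges from a block model with equal expected degrees.

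### 2.2 Moment Formulation

Choose an orthonormal basis $\psi=(\psi_1,\dots,\psi_{q-1})$ of the mean-zero functions in $L^2(\rho)$ such that $\kappa(b,b')=\psi(b)^\top\Lambda\psi(b')$ with $\Lambda$ diagonal. Let $\lambda$ be an entry of $\Lambda$ of largest modulus. Let $X\in\mathbb R^{n\times(q-1)}$ have rows $X_u=\psi(\sigma_u)$.

A document has co-occurrence matrix $C_e=\sum_{i\ne i'}\mathbf 1_{e_i}\mathbf 1_{e_{i'}}^\top$. The co-occurrence matrix of a set of documents is the sum of these. Write $\Pi=I-\mathbf 1\mathbf 1^\top/n$. The Kesten–Stigum sample size and the signal-to-noise ratio are
$$N_*=\frac{n}{m(m-1)\epsilon^2\lambda^2},\qquad \tau=\frac N{N_*}.$$
Let $g(\tau)$ be the largest solution of $g=\tau(1-e^{-g})$. Then
$$\tau\int_0^1e^{-g(\tau)x}\,dx=\min(\tau,1),\tag{2}$$
and $g(\tau)/\tau\to1$ as $\tau\to\infty$.

### 2.3 Parameter Extraction

A *$(p,s)$-algorithm* reads the corpus $p$ times in the same order and keeps $s$ bits between consecutive documents. It knows every parameter except $\sigma$. Its updates may be arbitrary, may depend on the position in the stream, and may use free random bits.

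Let $\mathcal I$ be the mutual information between $\sigma$ and the final memory, given the random bits. The algorithm *learns weakly* if it outputs a unit vector $v$ with
$$\mathbb E\|\Lambda X^\top v\|^2=\Omega(n).$$
For a fixed unit vector $v$, the vector $X^\top v$ is sub-Gaussian. The Donsker–Varadhan inequality therefore gives $\mathbb E\|X^\top v\|^2\le C(\mathcal I+1)$ for every output. So $\mathcal I=o(n)$ rules out weak learning.

### 2.4 Label Prediction

Draw a test document conditioned to consist of $m-1$ words followed by one label. A predictor sees the words and scores all labels. Its AUC is the probability that the true label outscores a uniformly random label, with ties counted as one half. By (1), no predictor exceeds $\frac12+O(\epsilon)$.

**Proposition 1.** *Consider the topic model with $D,L=\Omega(n)$. If $\mathcal I=o(n)$, every predictor computed from the final memory has AUC $\frac12+o(\epsilon)$. If an algorithm treats tokens symmetrically and learns weakly, its output gives a randomized predictor with AUC $\frac12+\Omega(\epsilon)$.*

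## 3 Moment Estimation

The algorithm updates its estimate many times within a pass, as Oja's method does [11]. It never applies the same part of the corpus twice in succession, which is a version of the non-backtracking idea [12].

**Algorithm 1.** The inputs are a slack $\eta\in(0,1)$ and a sufficiently small constant $\theta=\theta(\eta)>0$.

1. Put $R=\lfloor\tau/\theta\rfloor$ and $\ell=\min(R-1,\lceil\theta^{-2}\rceil)$. Let $\mu>1$ solve $\theta\sum_{i=1}^\ell\mu^{-i}=1$. Put $\mu_1=\mu^{1/2+\eta/40}$ and $\mu_2=\mu^{1/2+\eta/20}$.
2. Take $R$ consecutive windows of $\lfloor\theta N_*\rfloor$ documents. Let $A^t$ be the co-occurrence matrix of window $t$, indexed cyclically, and let $Z^t=\epsilon\lambda\,\Pi A^t\Pi$.
3. Let $k=\lfloor s/(n\log^3n)\rfloor$. Draw $U_0\in\mathbb R^{n\times k}$ with independent $N(0,1/n)$ entries, and put $U_t=0$ for $t<0$.
4. For $1\le t\le t_*:=\lceil(1+\eta/2)\ln(n^2/s)/\ln\mu\rceil$, read window $t$ and compute
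$$U_t=Z^t(U_{t-1}+\dots+U_{t-\ell}).$$
5. Choose $t$ and a unit vector $c$ maximizing $\mu_2^{-t}\|U_tc\|$. Draw $i\ge1$ with probability proportional to $(\mu_1/\mu_2)^i$. Output $U_{t-i}c$ normalized, or a random unit vector if it is zero.

The matrices $Z^t$ are applied one document at a time and are never stored. Since $t_*=O(\log n)$, all the $U_t$ fit in $O(nk\log^2n)\le s$ bits at precision $O(\log n)$.

## 4 Bounds on Passes and Memory

**Theorem 2.** *Fix $\eta\in(0,1)$. Suppose that*
$$n^4\le N_*\le n^{O(1)},\qquad 1+\eta\le\tau=O(\log n),\qquad n\log^3n\le s\le n^{2-\eta}.$$

*(a) If $p\,g(\tau)\le(1-\eta)\ln(n^2/s)$, every $(p,s)$-algorithm has $\mathcal I=o(n)$.*

*(b) If $p\,g(\tau)\ge(1+\eta)\ln(n^2/s)$, Algorithm 1 is a polynomial-time $(p,s)$-algorithm that learns weakly.*

For fixed $p$, the threshold in this regime is $(1+o(1))N_*\ln(n^2/s)/p$ documents. By Proposition 1, it is also the threshold for label prediction when $D,L=\Omega(n)$.

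Part (a) comes from a bound that does not need $N_*\ge n^4$.

**Theorem 3.** *Fix $\eta>0$. Suppose $N\le n^{O(1)}$, $\tau=O(\log n)$ and $s\ge n$. For large $n$, every $(p,s)$-algorithm satisfies*
$$\frac{\mathcal I}{n}\le n^{\eta}\,\phi\,e^{\,p\,g((1+\eta)\tau)},\qquad \phi=\frac{ps}{n^2}+\Big(\frac{ps}{N}\Big)^{1/3}.$$

**Corollary 4.** *Fix $\tau$ and $\eta>0$, and let $n^{1+\eta}\le N\le n^{O(1)}$. If $\tau<1$, $s\ge n$ and $ps\le n^{-\eta}\min(N,n^2)$, then $\mathcal I=o(n)$. If $\tau>1$, then $O(\log n)$ passes and $O(n\log n)$ bits suffice for weak learning.*

The proofs are in the appendix. The idea is that an algorithm can use a part of the corpus only to the extent that it knew the parameters when it last read that part. If time is measured in passes, its knowledge $\alpha$ obeys approximately
$$\alpha(t)\le\tau\int_{t-1}^t\alpha(x)\,dx+\phi.$$
By (2), this limits the growth rate to $g(\tau)$.

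## 5 Conclusion

For weak topics, the second moment alone achieves the optimal trade-off between passes, documents and memory for weak learning. Other computations cannot improve its leading constant. For $N_*<n^4$ we have located the Kesten–Stigum threshold but have not determined the exact number of passes above it. We also do not treat a growing number of topics or very unequal token frequencies.

## Appendix A. Matrix Norms

Appendices A–D prove Theorem 3. Since $\mathcal I\le n\ln q$, we may assume $\phi\le n^{-\eta/2}$. Fix the algorithm's random bits. Choose a constant $\delta\in(0,1)$ with
$$(1+\delta)^4\Big(\delta+\frac{1+\delta}{1+\eta}\Big)\le1-\delta.\tag{3}$$
In these four appendices, put
$$R=\Big\lceil\frac{(1+\delta)\tau}\delta\Big\rceil,\quad \theta=\frac{(1+\delta)\tau}R,\quad T=\Big\lceil\Big(\frac N{ps}\Big)^{2/3}\Big\rceil,\quad d=\frac{(1+\delta)m(m-1)N}{Rn}.$$
Then $d\epsilon^2\lambda^2=\theta\le\delta$, $R=O(\log n)$, $p\le n$ and $n^\eta\le T\le d$. Each of $1/n$, $\epsilon$, $T^{-1/2}$ and $psT/N$ is $O(\phi)$.

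**Players.** We use the standard reduction to communication, as in [7, 8]. There are $RT$ players, grouped into $R$ consecutive windows of $T$ players. Player $j$ holds $Y^j_e$ copies of each document $e$, in random order. Given $\sigma$, these counts are independent Poisson variables with means
$$\nu_e=\frac{(1+\delta)N}{RTn^m}\,w_e.$$
The documents containing a given token have total intensity $O(d/T)$. Those containing it more than once have intensity $O(d/(Tn))$.

The players run the algorithm on the first $N$ of their documents. They have enough documents except with probability $e^{-\Omega(N)}$. At each step $t=1,\dots,pRT$, the next player announces the memory and a document counter, using at most $2s$ bits. Let $M_t$ be the transcript through step $t$. *Round* $k$ consists of steps $(k-1)T+1,\dots,kT$. Its window is denoted $J_k$, indexed cyclically.

Let $\mathbb E_t$ denote expectation given $(\sigma,M_t)$, and write $F_t=\mathbb E_tF$. A transcript restricts each player's data to a set that depends only on the transcript. Hence the players' data remain independent under $\mathbb E_t$. If $F^j$ depends only on $\sigma$ and player $j$'s data, then $F^j_t$ changes only when $j$ speaks. For distinct players,
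$$\mathbb E_t\prod_jF^j=\prod_jF^j_t.\tag{4}$$

**Notation.** Write $F\prec x$, or $F=O_\prec(x)$, if $\|F\|_{L^a}\le n^{o(1)}x$ for each fixed $a$, uniformly in all indices. Such bounds multiply. They are preserved by conditional expectations and by maxima over polynomially many indices.

An event is *negligible* if it has probability $n^{-\omega(1)}$. We discard such events only for variables with polynomially bounded moments. This changes expectations by $n^{-\omega(1)}$, and does the same for conditional expectations outside another negligible event.

Define
$$A^j=\sum_eY^j_eC_e,\qquad W^j=A^j\Pi/\sqrt d,\qquad B^J_t=\sum_{j\in J}(W^j_t)^\top W^j_t.$$

**Lemma 1.**

*(a) The entries of $W^j_0$ are $O(1/(Tn))$. For fixed $v$, $\mathbb E_0(W^jv)_u^2\le C\|v\|^2/(Tn)$.*

*(b) $\|W^j\|\prec T^{-1/2}$ and $\|(W^jX)_u\|\prec T^{-1/2}$.*

*(c) Outside a negligible event, $\sum_{j\in J}(W^j)^\top W^j$ and $B^J_t$ have norm at most $1+\delta$ for all windows $J$ and all $t$.*

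*Proof.* We have $\sum_eC_e\Pi=0$ and $w_e=1+O(\epsilon)$. So the entries of $W_0^j$ are $O(\epsilon\sqrt d/(Tn))=O(1/(Tn))$.

Put $v'=\Pi v$. Expanding the square and using $\sum_uv'_u=0$ gives
$$n^{-m}\sum_e(C_ev')_u^2=\frac{m(m-1)}{n^2}\Big(\|v'\|^2+O\big(v_u'^2+\|v\|^2/n\big)\Big).$$
This proves (a). Summing over $u$ also gives $\mathbb E_0(W^j)^\top W^j\preceq(1+o(1))I/T$.

The matrix $A^j$ is a compound Poisson sum with bounded jumps. Bounding row sums gives $\|\sum_e\nu_eC_e^2\|=O(d/T)$. Since $d\ge T$, the matrix and scalar Bernstein inequalities [13] give (b).

Truncate each $(W^j)^\top W^j$ at norm $T^{-1/2}$. The matrix Chernoff inequality then bounds their sum over a window by $1+\delta/2$ outside a negligible event. Finally, $B^J_t\preceq\mathbb E_t\sum_{j\in J}(W^j)^\top W^j$ by Jensen's inequality. ∎

Let $\sigma^{u,b}$ be $\sigma$ with the type of $u$ replaced by $b$. Let $r^j_{u,b}$ be the likelihood ratio of player $j$'s data under $\sigma^{u,b}$ against $\sigma$. Put
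$$y^j_u=\sum_b\rho(b)\psi(b)r^j_{u,b},\qquad \Gamma=\epsilon\sqrt d\,\Lambda.$$
Then $\mathbb E_0y^j_u=0$ and $\|\Gamma\|^2=\theta$. Since $1,\psi_1,\dots,\psi_{q-1}$ is an orthonormal basis and $r^j_{u,\sigma_u}=1$,
$$r^j_{u,b}=1+\langle\psi(b)-X_u,y^j_u\rangle.\tag{5}$$

**Lemma 2.** *We have $r^j_{u,b}-1\prec T^{-1/2}$, $1/r^j_{u,b}\prec1$, and $\mathbb E\|y^j_u-\Gamma(W^jX)_u\|^2\le C\phi/T$.*

*Proof.* Drop the indices. Let $f_e=O(\epsilon)$ be the relative change of $w_e$, which vanishes unless $e$ contains $u$. Then
$$r=\prod_e(1+f_e)^{Y_e}e^{-\nu_ef_e},\qquad \beta:=\sum_e\nu_ef_e^2=O(1/T).$$
The Poisson generating function gives $\mathbb E_0r^a=1+O(1/T)$ for every fixed real $a$. Bernstein's inequality gives $\ln r\prec T^{-1/2}$. The first two claims follow.

Direct calculation gives
$$\mathbb E_0\Big(r-1-\sum_ef_e(Y_e-\nu_e)\Big)^2=e^\beta-1-\beta=O(T^{-2}).$$
Put $\Delta=\psi(b)-X_u$ and $f'_e=\epsilon\Delta^\top\Lambda(C_e\Pi X)_u$. Then $\sum_eY_ef'_e=\langle\Delta,\Gamma(W^jX)_u\rangle$, and its mean given $\sigma$ is $O(1/T)$.

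Let $\bar x$ be the mean row of $X$, so $\mathbb E\|\bar x\|^2=O(1/n)$. If $e$ contains $u$ exactly once, (1) gives $f_e-f'_e=O(\epsilon^{3/2}+\epsilon\|\bar x\|)$. If it contains $u$ more than once, the difference is $O(\epsilon)$. Hence
$$\mathbb E\big(r-1-\langle\Delta,\Gamma(W^jX)_u\rangle\big)^2\le\frac CT\Big(\epsilon+\frac1n+\frac1T\Big).$$
The last claim follows because $\sum_b\rho(b)\psi(b)(\psi(b)-X_u)^\top=I$. ∎

The next lemma is the only use of the memory bound.

**Lemma 3.** $\sum_j\|W^j_t\|_F^2\prec n\phi$.

*Proof.* Put $\beta=d/(Tn)$ and $\bar A^j=A^j_t-A^j_0$. Let $e^{-K_j}$ be the probability, given $\sigma$, of the set to which $M_t$ restricts player $j$.

If $G$ is a matrix with entries at most $m^{-2}$ in absolute value, then
$$\ln\mathbb E_0e^{\langle G,A^j-A^j_0\rangle}\le\sum_e\nu_e\langle G,C_e\rangle^2\le C\beta\|G\|_F^2.$$
Jensen's inequality on the restricting set gives
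$$\langle G,\bar A^j\rangle\le K_j+C\beta\|G\|_F^2.$$
Take $G=c\bar A^j/L_j$, where $c$ is a small constant and $L_j=1+\beta+\max_{u,v}|\bar A^j_{uv}|$. We obtain $\|\bar A^j\|_F^2\le CL_jK_j$.

Bernstein's inequality gives $L_j\prec1+\beta$. Also $\sum_jK_j=-\ln\mathbb P(M_t\mid\sigma)\prec pRTs$, because there are at most $2^{2pRTs}$ transcripts. Therefore
$$\frac1d\sum_j\|\bar A^j\|_F^2\prec ps\Big(\frac Td+\frac1n\Big)\prec n\phi.$$
Finally, $\sum_j\|W^j_0\|_F^2=O(R/T)$. ∎

For $B=B^J_t$, let $B^{u,b}$ be the same function of the transcript, evaluated at $\sigma^{u,b}$. Define $X^{u,b}$ likewise.

**Lemma 4.** *For every fixed polynomial $f$,*
$$\|f(B^{u,b})-f(B)\|\prec T^{-1/2},\qquad \sum_u\big\|\big((f(B^{u,b})-f(B))X\big)_u\big\|\prec nT^{-1/2}.$$

*Proof.* It suffices to take $f(x)=x^a$. Expand $B^a$ as a sum over $(j_1,\dots,j_a)\in J^a$. Each term equals $\mathbb E_tP$, where
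$$P=\tilde W_1^\top\tilde W_2\cdots\tilde W_{2a-1}^\top\tilde W_{2a}.$$
Here $\tilde W_{2i-1}$ and $\tilde W_{2i}$ come from copies of player $j_i$'s data, and all copies are drawn independently given $(\sigma,M_t)$. Each copy has the same joint law with $(\sigma,M_t)$ as the original. Thus $\|P\|\prec T^{-a}$.

Replacing $\sigma$ by $\sigma^{u,b}$ multiplies the conditional law of a copy by $r^j_{u,b}/\mathbb E_tr^j_{u,b}$. Let $h_u$ be the product of these $2a$ factors. By Lemma 2, $\max_u|h_u-1|\prec T^{-1/2}$.

The term changes by $\mathbb E_t(h_u-1)P$, whose norm is $\prec T^{-a-1/2}$. Moreover,
$$\sum_u|h_u-1|\,\|(PX)_u\|\le\max_u|h_u-1|\,\sqrt n\,\|P\|\,\|X\|_F\prec nT^{-a-1/2}.$$
Sum over the $T^a$ terms. ∎

## Appendix B. Tail Inequality

**Lemma 5.** *Outside a negligible event, every window $J$, set $\Omega\subseteq[n]$ and vector $v$ with $\|v\|\le\|X\|_F$ satisfy*
$$\sum_{u\in\Omega,\,j\in J}\min\big((W^jv)_u^2,T^{-1/2}\big)\le C\frac{|\Omega|}n\|v\|^2+CnT^{-1/2}\log n.$$

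*Proof.* Fix $\sigma,J,\Omega,v$, and call the summands $\chi_{u,j}$. Each count $Y^j_e$ affects at most $m$ of them. Finner's inequality [14] states that $\mathbb E\prod_iF_i\le\prod_i\|F_i\|_{L^m}$ for nonnegative functions of independent variables, provided each variable affects at most $m$ functions. Since $e^x\le1+2x$ on $[0,1]$,
$$\mathbb E_0\exp\Big(\frac{\sqrt T}m\sum\chi_{u,j}\Big)\le\exp\Big(\frac{2\sqrt T}m\sum\mathbb E_0\chi_{u,j}\Big).$$
By Lemma 1(a), the claimed bound fails with probability at most $e^{-C'n\log n}$, where $C'$ can be made as large as we wish.

Take a union bound over $J$, $\Omega$ and a $1/T$-net of vectors $v$. This involves $e^{O(n\log n)}$ choices. By Lemma 1(c), the square root of the left side is $2$-Lipschitz in $v$, so the bound extends from the net. ∎

## Appendix C. Posterior Bounds

We stop the protocol before it has learned much. Put
$$Q_{u,t}=\sum_j\|(W^j_tX)_u\|^2,\qquad Q_t=\frac1n\sum_uQ_{u,t}=\frac1n\sum_J\langle X,B^J_tX\rangle.$$
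A stopping rule based on $Q_t$ could itself reveal a token's type. We prevent this with the noisy threshold technique of differential privacy [15].

Let $\xi_0,\xi_1,\dots$ be independent Laplace variables of scale $\log^{-4}n$, and include them in the conditioning of every $\mathbb E_t$. Define
$$\zeta=\min\{t\ge1:Q_t+\xi_t>1/\log n+\xi_0\},\qquad \zeta_k=\min(\zeta,kT),$$
with $\zeta=\infty$ if there is no such step. Both $Q_0$ and the jumps of $Q_t$ are $\prec1/T$. So, outside a negligible event,
$$Q_{\zeta_k}\le\frac2{\log n}\ \text{ for all }k,\qquad Q_\zeta\ge\frac1{2\log n}\ \text{ if }\zeta<\infty.\tag{6}$$

Our measure of knowledge is
$$\hat X^k_u=\mathbb E[X_u\mid M_{\zeta_k},\sigma_{-u}],\qquad \alpha_k=\frac1n\mathbb E\|\hat X^k\|_F^2.$$
The observation $M_{\zeta_k}$ includes its length but not the Laplace variables. For $k\le0$, put $\zeta_k=0$ and $\alpha_k=0$. Write $\alpha^+_k=\sum_{i=0}^{R-1}\alpha_{k-i}$.

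**Lemma 6.** *Let $f$ be a fixed polynomial with $f(0)=0$ and $0\le f\le c$ on $[0,1+\delta]$. Then*
$$\frac1n\sum_J\mathbb E\langle X,f(B^J_{\zeta_k})X\rangle\le c\,\alpha^+_k+O_\prec(\phi).$$

*Proof.* First take $B=B^{J_k}_{\zeta_k}$. We replace each $X_u$ by its conditional mean given the other types, a device used in [16].

The vector $G_u=(f(B^{u,1})X^{u,1})_u$ is a function of $(M_{\zeta_k},\sigma_{-u})$. Hence $\mathbb E\langle X_u-\hat X^k_u,G_u\rangle=0$. Also,
$$G_u-(f(B)X)_u=\big((f(B^{u,1})-f(B))X\big)_u+f(B^{u,1})_{uu}(\psi(1)-X_u).$$
Outside a negligible event, $0\preceq f(B)\preceq C_fB$. Lemmas 3 and 4 therefore give $\sum_u\|G_u-(f(B)X)_u\|\prec n\phi$. Consequently,
$$\begin{aligned}\mathbb E\langle X,f(B)X\rangle&\le\mathbb E\langle\hat X^k,f(B)X\rangle+O_\prec(n\phi)\\&\le\tfrac12\mathbb E\langle X,f(B)X\rangle+\tfrac c2n\alpha_k+O_\prec(n\phi).\end{aligned}$$
So window $J_k$ contributes at most $c\alpha_k+O_\prec(\phi)$.

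For $0<i<R$, no player of $J_{k-i}$ speaks after $\zeta_{k-i}$ and up to $\zeta_k$. That window thus contributes at most $c\alpha_{k-i}+O_\prec(\phi)$. For $k-i\le0$ this follows from $\|B^J_0\|=O(1/T)$. ∎

Taking $f(x)=x$ gives
$$\mathbb EQ_{\zeta_k}\le(1+\delta)\alpha^+_k+O_\prec(\phi).\tag{7}$$
The next lemma shows that the algorithm cannot concentrate this quantity on a few tokens.

**Lemma 7.** *For all fixed $h,c>0$,*
$$\frac1n\sum_u\mathbb E\big[Q_{u,\zeta_k}\mathbf 1\{Q_{u,\zeta_k}>h\}\big]\le c\,\alpha^+_k+O_\prec(\phi).$$

*Proof.* Work at time $t=\zeta_k$, outside the negligible events. Let $\Omega=\{u:Q_{u,t}>h\}$. By (6), $|\Omega|/n\le2/(h\log n)=o(1)$.

Fix a window $J$, a column $x$ of $X$, and an integer $a\ge1$. Put
$$B=B^J_t,\qquad v=x-(I-B/2)^ax,\qquad f_a(z)=z(1-z/2)^{2a}.$$
Then $0\le f_a\le1/a$ on $[0,2]$, and
$$\sum_{j\in J}\|W^j_t(x-v)\|^2=x^\top f_a(B)x,\qquad \|v\|^2\le\min\big(\|x\|^2,\ a\,x^\top Bx\big).$$
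Let $z^j_u=(W^j_tx)_u$ and $\Sigma^2=\sum_{u\in\Omega,j\in J}(z^j_u)^2$. Since $z,v,\Omega$ are determined at time $t$,
$$\Sigma^2\le\Sigma\sqrt{x^\top f_a(B)x}+\mathbb E_t\sum_{u\in\Omega,\,j\in J}z^j_u(W^jv)_u.$$

Split the last sum according to whether $|(W^jv)_u|\le T^{-1/4}$. By Cauchy–Schwarz and Lemma 5, the small terms contribute at most
$$\Sigma\big(o(1)\|v\|^2+Cn\phi\log n\big)^{1/2}.$$
By Lemma 1, the large terms contribute at most
$$T^{1/4}\max_{u,j}|z^j_u|\sum_{j\in J}\|W^jv\|^2=o(1)\|v\|^2.$$
Thus
$$\Sigma^2\le2x^\top f_a(B)x+o(1)\,x^\top Bx+O_\prec(n\phi).$$
Sum over columns and windows and apply Lemma 6. The coefficient of $\alpha_k^+$ is $2/a+o(1)$, so $a>3/c$ suffices. ∎

Now put
$$S_{u,t}=\sum_jy^j_{u,t},\qquad H_{u,t}=\sum_j\|y^j_{u,t}\|^2.$$

**Lemma 8.** *There are constants $h,C_\delta>0$ such that*
$$\mathbb E\|\hat X^k_u\|^2\le(1+\delta)\mathbb EH_{u,\zeta_k}+C_\delta\,\mathbb E(H_{u,\zeta_k}-h)_++O_\prec(\phi).$$

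*Proof.* Drop the index $u$.

*The stopping rule.* Let $\Delta$ be the largest change in any $Q_t$, $t\le\zeta_k$, when $\sigma_u$ is altered and the transcript is held fixed. By Lemmas 1 and 4, $\Delta\prec T^{-1/2}+n^{-1/2}\prec\sqrt\phi$.

Increase $\xi_0$ by $\Delta$ and $\xi_t$ by $2\Delta$. This maps the event $\{\zeta_k=t\}$ under one type into the same event under any other, if $\Delta$ is taken over all pairs of types. The probabilities of these events therefore differ by a factor of at most $e^\varpi$, where $\varpi=3\Delta\log^4n\prec\sqrt\phi$.

By Bayes' rule, (4) and (5), the posterior of $\sigma_u$ at $t=\zeta_k$ is proportional to
$$\rho(b)\,e^{O(\varpi)}\prod_j\big(1+\langle\psi(b)-X_u,y^j_t\rangle\big).$$
If $H_t\le2h$ and $h$ is small, this is proportional to $\rho(b)\exp(\langle\psi(b),S_t\rangle+O(H_t+\varpi))$. Since $\psi$ is bounded, centered and has identity covariance,
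$$\|\hat X^k_u\|\le\|S_t\|+C(\|S_t\|^2+H_t+\varpi).\tag{8}$$

*Moments.* Let $\zeta'$ be the smaller of $\zeta_k$ and the first time that $H_t>2h$. By (4), products of coordinates of $y^j_t$ over distinct players are martingales with mean zero. Also $H_t$ is a submartingale. Hence
$$\mathbb E\|S_{\zeta'}\|^2=\mathbb EH_{\zeta'}\le\mathbb EH_{\zeta_k}.$$

Fix one coordinate, and let $P_i$ be the sum over $j$ of the $i$th powers of that coordinate of $y^j_{\zeta'}$. The fourth elementary symmetric polynomial has mean zero, so Newton's identity gives
$$\mathbb EP_1^4=\mathbb E\big[6P_1^2P_2-3P_2^2-8P_1P_3+6P_4\big].$$
Using $|P_3|\le P_2^{3/2}$, $P_4\le P_2^2$ and Young's inequality, we get $\mathbb E\|S_{\zeta'}\|^4\le C\,\mathbb EH_{\zeta'}^2$. By Lemma 2, $H_{\zeta'}\le3h$ outside a negligible event.

*Conclusion.* On $\{H_{\zeta'}\le2h\}$ we have $\zeta'=\zeta_k$. Squaring (8), this event contributes at most
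$$\big(1+\delta/2+Ch/\delta\big)\mathbb EH_{\zeta_k}+O_\prec(\phi)$$
to $\mathbb E\|\hat X^k_u\|^2$. Choose $h$ with $Ch/\delta\le\delta/2$. Since $(H_t-h)_+$ is a submartingale, the complementary event has probability at most $h^{-1}\mathbb E(H_{\zeta_k}-h)_+$. On that event we use that $\hat X^k_u$ is bounded. ∎

## Appendix D. Completing the Lower Bound

By Lemma 2 and Jensen's inequality,
$$H_{u,\zeta_k}\le(1+\delta)\theta\,Q_{u,\zeta_k}+F_u$$
for some $F_u\ge0$ with $\mathbb EF_u\prec\phi$. In particular,
$$(H_{u,\zeta_k}-h)_+\le2\theta\,Q_{u,\zeta_k}\mathbf 1\{Q_{u,\zeta_k}>h/2\}+F_u.$$
Insert these bounds into Lemma 8 and average over $u$. Apply (7), and apply Lemma 7 with $c=\delta/(2C_\delta)$. This gives
$$\alpha_k\le(1+\delta)^4\theta\sum_{i=0}^{R-1}\alpha_{k-i}+O_\prec(\phi).\tag{9}$$

Put $g'=g((1+\eta)\tau)$. By (2),
$$\theta\sum_{i=0}^{R-1}e^{-g'i/R}\le\theta+(1+\delta)\tau\int_0^1e^{-g'x}dx\le\delta+\frac{1+\delta}{1+\eta}.$$
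Let $\alpha^*=\max_ke^{-g'k/R}\alpha_k$. Then (3) and (9) give $\alpha^*\le(1-\delta)\alpha^*+O_\prec(\phi)$. Thus $\alpha_k\prec\phi e^{pg'}$ for all $k\le pR$. By (6), (7) and Markov's inequality, also
$$\mathbb P(\zeta<pRT)\prec\phi e^{pg'}.$$

Let $M$ be the full transcript and $G_u=\mathbb E[X_u\mid M,\sigma_{-u}]$. The vector $G_u\mathbf 1\{\zeta\ge pRT\}$ is a function of $(M_{\zeta_{pR}},\sigma_{-u})$. Therefore
$$\mathbb E\|G_u\|^2=\mathbb E\langle G_u,X_u\rangle\le\tfrac12\mathbb E\|G_u\|^2+\tfrac12\mathbb E\|\hat X^{pR}_u\|^2+C\,\mathbb P(\zeta<pRT).$$
The quantity $\|G_u\|^2$ is the $\chi^2$-divergence of the posterior of $\sigma_u$ from $\rho$. Since the types are independent,
$$I(\sigma;M)\le\sum_uI(\sigma_u;M\mid\sigma_{-u})\le\sum_u\mathbb E\|G_u\|^2\prec n\phi e^{pg'}.$$
The transcript contains the algorithm's final memory unless its counter shows fewer than $N$ documents. Hence $\mathcal I\le I(\sigma;M)+e^{-\Omega(N)}n\ln q$. This proves Theorem 3. ∎

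**Proof of Theorem 2(a).** Here $p=O(\log n)$. Since $N\ge n^4$ and $s\ge n$, we have $(s/N)^{1/3}\le s/n^2$, so $\phi\le2ps/n^2$. As $\eta'\to0$, the ratio $g((1+\eta')\tau)/g(\tau)$ tends to $1$ uniformly over $\tau\ge1+\eta$. Theorem 3 with a small enough $\eta'$ gives
$$\mathcal I/n\le2p\,n^{\eta'}(s/n^2)^{\eta/2}=o(1).\qquad∎$$

## Appendix E. Convergence of Algorithm 1

We return to the notation of Section 3 and prove Theorem 2(b).

**Number of passes.** By (2), $\varrho=g(\tau)/\tau$ solves $\int_0^\tau e^{-\varrho x}dx=1$. It is bounded away from zero for $\tau\ge1+\eta$. The number $\theta^{-1}\ln\mu$ solves the Riemann sum version of this equation, with mesh $\theta$ and truncation near $1/\theta$.

Hence $R\ln\mu/g(\tau)\to1$ as $\theta\to0$, uniformly over $\tau\ge1+\eta$. Fix $\theta$ so that $R\ln\mu\ge(1-\eta/4)g(\tau)$ and $\ell\ge2$. Then $t_*\le pR$, so $p$ passes suffice. The pair $(\ell,\mu)$ takes finitely many values, and we may treat it as fixed.

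**Gaussian approximation.** Condition on $\sigma$ with $X^\top X/n\to I$ and $X^\top\mathbf 1/n\to0$. Choose $\bar X$ with orthonormal columns in $\mathbf 1^\perp$ and $\|\bar X-X/\sqrt n\|=o(1)$. Put $\bar\Lambda=\Lambda/\lambda$.

By (1), the joint law of two positions of a document is proportional to $1+\epsilon\kappa(\sigma_u,\sigma_v)+O(\epsilon^{3/2})$, plus terms depending on only one of $u,v$. The projections $\Pi$ remove the latter terms. Thus
$$\|\mathbb EZ^t-\theta\bar X\bar\Lambda\bar X^\top\|=o(1).$$

Let $F$ be symmetric with $F\mathbf 1=0$. For uniform $e$, the terms of $\langle F,C_e\rangle=2\sum_{i<i'}F_{e_ie_{i'}}$ are uncorrelated, and the variance is $2m(m-1)\|F\|_F^2/n^2$. The weights $w_e$ change variances by a factor $1+O(\epsilon)$.

So the covariance of $Z^t$ is within a factor $1+O(\epsilon)$ of that of $\sqrt\theta\,G$, where $G$ is a GOE matrix on $\mathbf 1^\perp$ with spectral edge $2$. A centered Gaussian matrix with this covariance is $\sqrt{\theta(1-C\epsilon)}\,G$ plus an independent Gaussian matrix of expected norm $O(\sqrt\epsilon)$.

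Zhai's theorem [17] concerns the normalized sum of $N_0$ i.i.d. centered vectors of norm at most $b$ in dimension $a$. It bounds the $W_2$ distance to the matching Gaussian by $5b\sqrt a(1+\ln N_0)/\sqrt{N_0}$. Here $a\le n^2$, $b=O(\sqrt n)$ and $N_0=\Omega(n^4)$, so the distance is $n^{-1/2+o(1)}$.

There are $O(\log n)$ windows. We can therefore couple them with independent GOE matrices so that, with probability $1-o(1)$,
$$Z^t=\theta\bar X\bar\Lambda\bar X^\top+E^t,\qquad \max_t\|E^t-\sqrt\theta\,G^t\|=o(1).$$

**Growth of the noise.** A *path* from $t'$ to $t$ is a sequence $t'=t_0<\dots<t_a=t$ with steps at most $\ell$. Let $\mathcal N_{t,t'}$ be the sum of $E^{t_a}\cdots E^{t_1}$ over these paths, with $\mathcal N_{t,t}=I$. We claim that, with probability $1-o(1)$, uniformly for $0\le t'<t\le t_*$,
$$\|\mathcal N_{t,t'}\|\le C\mu_1^{t-t'},\qquad \|\bar X^\top\mathcal N_{t,t'}\bar X\|\le o(1)\,\mu_1^{t-t'}.\tag{10}$$
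We use two published facts.

- The norm and normalized trace of a fixed polynomial in independent GOE matrices converge to those of the same polynomial in free semicircular variables [18].
- Words in free semicircular variables with no two adjacent letters equal are orthonormal, and the nonempty ones have trace zero. A linear combination of such words of length $a$ has norm at most $a+1$ times the Euclidean norm of its coefficients. This is Bożejko's Haagerup inequality; see [19].

Since $\ell<R$, distinct paths with the same endpoints give distinct words of this kind. Since $(\theta\mu^{-i})_{i\le\ell}$ is a probability distribution, the sum of $\theta^a$ over paths from $t'$ to $t$ is at most $\mu^{t-t'}$.

Consider the $\ell\times\ell$ block matrix that advances the noise recursion by $b\ge\ell$ steps. Each block is a sum over some of the paths between two given times. Its limiting norm is therefore at most $\ell(b+\ell+1)^2\mu^{(b+\ell)/2}$. Fix $\mu_0\in(\sqrt\mu,\mu_1)$, and fix $b$ so large that this bound is less than $\mu_0^b$.

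For each fixed positive lag, $\bar X^\top\mathcal N_{t,t'}\bar X\to0$ in probability, by orthogonal invariance and the vanishing trace. On $\{\max_t\|G^t\|\le3\}$, the Gaussian versions of all these quantities are Lipschitz in the $G^t$. Gaussian concentration thus makes the estimates simultaneous over the $O(\log n)$ starting times. Multiplying block matrices gives $\|\mathcal N_{t,t'}\|\le C\mu_0^{t-t'}$. Since $\mu_0<\mu_1$, both parts of (10) follow.

**Growth of the signal.** Write $U_t=\mathcal P_tU_0$. Expanding at the last use of the signal gives
$$U_t=\mathcal N_{t,0}U_0+\theta\sum_{t'=1}^t\mathcal N_{t,t'}\bar X\bar\Lambda\sum_{i=1}^\ell\bar X^\top U_{t'-i}.\tag{11}$$
Take a unit vector $z_0$ with $\bar\Lambda z_0=z_0$, and put $z_t=\bar X^\top\mathcal P_t\bar Xz_0$. By (10) and (11),
$$z_t=\theta\bar\Lambda\sum_{i=1}^\ell z_{t-i}+f_t,\qquad \|f_t\|\le o(1)\sum_{t'<t}\mu_1^{t-t'}\|z_{t'}\|\quad(t\ge1).$$
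Put $f_0=z_0$.

Let $\bar\lambda\in[-1,1]$, and suppose $\theta\bar\lambda\sum_{i\le\ell}x^{-i}=1$ for a complex $x$ with $|x|\ge\mu$. Since $\ell\ge2$, the triangle inequality forces $x=\mu$ and $\bar\lambda=1$. This root is simple.

Let $P$ project onto the eigenspace $\{\bar\Lambda=1\}$. Put $\omega_0=z_0$ and $\omega_t=\mu\omega_{t-1}+Pf_t$. Solving the linear recursion gives constants $c_0>0$ and $\mu_3\in(\mu_1,\mu)$ with
$$z_t=c_0\omega_t+O\Big(\sum_{t'\le t}\mu_3^{t-t'}\|f_{t'}\|\Big).\tag{12}$$

Fix $\mu_4\in(\mu_3,\mu)$ with $\mu_4\ge\mu^{1-\eta/20}$. We show by induction that $\|f_t\|\le\|\omega_t\|$ and $\|\omega_t\|\ge\mu_4\|\omega_{t-1}\|$. If these hold before time $t$, then (12) gives $\|z_{t'}\|\le C\|\omega_{t'}\|$ for $t'<t$. Hence $\|f_t\|=o(\|\omega_{t-1}\|)$, which gives both statements at time $t$.

Now (12) yields $\|\mathcal P_{t_*}\|\ge\|z_{t_*}\|\ge\frac{c_0}2\mu_4^{t_*}$.

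**The output.** The matrix $U_0$ is independent of $\mathcal P_{t_*}$. With probability $1-o(1)$, we have $\|U_0\|\le3$ and $\|U_{t_*}\|\ge\|\mathcal P_{t_*}\|\sqrt{k/n}/\log n$. Our parameters satisfy
$$(\mu_4/\mu_2)^{t_*}\ge(n^2/s)^{1/2+\eta/10}.$$
So the maximum $\mathcal A$ in step 5 tends to infinity.

Let $(t,c)$ attain it. Put $\chi_i=\|\bar\Lambda\bar X^\top U_{t-i}c\|/\|U_{t-i}c\|$, with $0/0=0$. Apply (11) to $c$, and use (10) and $\|U_{t-i}c\|\le\mathcal A\mu_2^{t-i}$. After dividing by $\mathcal A\mu_2^t$, we get
$$1\le o(1)+C\sum_{i\ge1}(\mu_1/\mu_2)^i\chi_i.$$
The random index in step 5 thus has $\mathbb E\chi_i=\Omega(1)$, and the algorithm learns weakly.

Rounding errors grow only polynomially over $O(\log n)$ steps. At precision $O(\log n)$, each $U_t$ is computed within $n^{-10}$, and the last inequality is unaffected. ∎

## Appendix F. Remaining Proofs

**Proof of Corollary 4.** For $\tau<1$, apply Theorem 3 with a slack $\eta'<\eta/3$ such that $(1+\eta')\tau<1$. Then $g((1+\eta')\tau)=0$ and $\phi\le2n^{-\eta/3}$.

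For $\tau>1$, let $Z=\epsilon\lambda\Pi A\Pi$, where $A$ is the co-occurrence matrix of the whole corpus. Its mean and covariance are those computed in Appendix E, with $\theta=\tau$.

We use the following result of [20]. Let $Z$ be a sum of independent symmetric $n\times n$ matrices whose centered versions have norm at most $b$. Put $\varsigma^2=\|\mathbb E(Z-\mathbb EZ)^2\|$ and $\varsigma_*^2=\sup_{\|v\|=\|v'\|=1}\operatorname{Var}(v^\top Zv')$. With probability at least $1-ne^{-t}$, the norm of $Z$ differs from that of the Gaussian matrix with the same mean and covariance by
$$O\big(\varsigma_*t^{1/2}+b^{1/3}\varsigma^{2/3}t^{2/3}+bt\big).$$
Here $\varsigma=O(1)$, $\varsigma_*=O(n^{-1/2})$ and $b=O(\epsilon)=O(n^{-\eta/2})$, so the error is $o(1)$ for $t=2\ln n$.

A GOE matrix plus a fixed-rank matrix of norm $a>1$ has norm $a+1/a+o(1)$ [21]. Hence $\|Z\|\to\tau+1$, while $\|Z-\mathbb EZ\|\to2\sqrt\tau<\tau+1$. From a random start, $O(\log n)$ steps of power iteration find a unit vector $v$ with $\|Zv\|\ge2\sqrt\tau+\Omega(1)$. Then $\|(\mathbb EZ)v\|=\Omega(1)$, which is weak learning. Each step takes one pass and $O(n\log n)$ bits. ∎

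**Proof of Proposition 1.** Let $e_1,\dots,e_{m-1}$ be uniform words and let $e_m,l'$ be uniform labels, all independent. Let $S$ be the sign of the score of $e_m$ minus the score of $l'$. By symmetry, $S$ has mean zero given $\sigma$ and the memory. So (1) gives
$$\mathrm{AUC}=\frac12+\frac\epsilon2\,\mathbb E\Big[S\sum_{i<i'}\kappa(\sigma_{e_i},\sigma_{e_{i'}})\Big]+O(\epsilon^{3/2}).\tag{13}$$

Since the types are independent and $D,L=\Omega(n)$, the memory holds on average $O(\mathcal I/n)$ information about the types of $e_1,\dots,e_m$. If $\mathcal I=o(n)$, Pinsker's inequality shows that the expectation in (13) is $o(1)$.

Conversely, let $v$ be the output of a weak learner. Clip the entries of $\sqrt n\,v$ to $[-C_0,C_0]$ to obtain $\tilde v$, and put $z=X^\top\tilde v/n$. Clipping changes $z$ by $O(1/C_0)$. In a topic model $\Lambda\succeq0$, so $\mathbb Ez^\top\Lambda z=\Omega(1)$ for a large constant $C_0$.

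By symmetry, the pairs $(X_u,\tilde v_u)$ are exchangeable. The averages of $\tilde v_uX_u$ over words and over labels are therefore both $z+o(1)$ in probability. Give each label $l$ an independent Bernoulli score with mean $\frac12+\tilde v_{e_1}\tilde v_l/(2C_0^2)$. Only the term $(i,i')=(1,m)$ in (13) survives in the limit, and it equals
$$\frac{\mathbb Ez^\top\Lambda z}{2C_0^2}+o(1)=\Omega(1).\qquad∎$$
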